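\documentclass{amsart}
\usepackage{amssymb}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ff}{\varphi}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cAt}{\cA_{\mathrm{tail}}}
\newcommand{\XX}{\langle X,X^*\rangle}

\begin{document}

\title[A Short Proof of the Free de Finetti Theorem]{A Short Proof of the Free de Finetti Theorem:\\ Quantum Exchangeability and Freeness\\ without Cumulants}
\author{Claude}
\date{Autonomous unpublished manuscript}

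\begin{abstract}
K\"ostler and Speicher proved that an infinite sequence in a von Neumann algebra with a faithful normal state has a joint $*$-distribution invariant under quantum permutations exactly when it is identically distributed and free over its tail algebra. We give a short, self-contained proof, for states which need not be tracial. Both implications are obtained from the definition of freeness, with no use of partitions, cumulants or the Weingarten formula. The main step is an exact identity: for a quantum exchangeable sequence, alternating products have expectation zero once each factor is centered by a suitable empirical mean.
\end{abstract}

\maketitle

\section{Introduction}

By de Finetti's theorem, a single symmetry determines the dependence structure of an infinite sequence of classical random variables. Their joint law is unchanged by finite permutations precisely when, given the tail $\sigma$-algebra, they are independent and have a common law; see \cite{Kal}. For operators on a Hilbert space this symmetry is much less rigid. It still forces certain conditional moments to factorize \cite{Kos,DR}, but it cannot tell independent variables from free ones. K\"ostler and Speicher \cite{KS} discovered that rigidity returns when permutations are replaced by the quantum permutations of Wang \cite{Wang}. The structure which is then singled out is Voiculescu's freeness with amalgamation.

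Several proofs of their theorem are known. The original one transfers the invariance to the conditional expectation onto the tail algebra and establishes a factorization property for this expectation. It then obtains freeness by a descending induction on the number of distinct indices in a moment, treating crossing and non-crossing patterns separately. Dykema, K\"ostler and Williams \cite{DKW} extended this argument to non-faithful states. Curran \cite{Cur1}, and later Banica, Curran and Speicher \cite{BCS}, integrate instead over the quantum permutation group, and find the free moment-cumulant formula in the asymptotics of the Weingarten formula. For tracial states there is a third proof, due to Curran \cite{Cur2}, which needs only the weaker symmetry of quantum spreadability. It tests the invariance on free families of projections, whose mixed moments are expanded over non-crossing partitions. All these papers use operator-valued free cumulants for the converse implication.

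The purpose of this note is to show that the combinatorics can be dropped in both directions. Divide the first $md$ variables into $d$ groups of size $m$, and let each group be rotated by its own factor of the free product $\ZZ_m*\cdots*\ZZ_m$. The resulting quantum permutation fixes the empirical mean of every group. It therefore sends a variable \emph{minus the mean of its group} to a sum of tensors whose first legs are centered elements of the corresponding free factor. An alternating product of such differences thus has expectation zero, for every $m$. As $m\to\infty$ the means turn into conditional expectations, and this identity turns into the definition of freeness.

The closest earlier argument is that of \cite{Cur2}, where free projections of trace $1/m$ and the limit $m\to\infty$ already occur. Our test matrices come from the known embedding of the dual of $\ZZ_m*\cdots*\ZZ_m$ into the quantum permutation group \cite{Bic}; blocks of this form with $m=2$ are used in \cite{KS}. Centering by averages is also a familiar device for exchangeable sequences, compare \cite[Section 4]{Leh}. What appears to be new is the exact identity obtained by combining them (Proposition \ref{prop:identity}), which removes the need to compute any mixed moment.

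We prove the theorem of \cite{KS} in the following form. The terminology is explained in Sections \ref{sec:prelim} and \ref{sec:tail}.

\begin{theorem}[K\"ostler--Speicher]\label{thm:main}
Let $\cA$ be a von Neumann algebra with a faithful normal state $\ff$. Let $(x_i)_{i\in\NN}$ be a sequence in $\cA$, let $\cA_\infty$ be the von Neumann algebra it generates, and let $\cAt$ be its tail algebra. The following are equivalent:
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item The joint $*$-distribution of $(x_i)_{i\in\NN}$ is invariant under quantum permutations.
\item There is a $\ff$-preserving conditional expectation $E:\cA_\infty\to\cAt$, and the $x_i$ are identically distributed and free with respect to $E$.
\end{enumerate}
\end{theorem}

The state is not assumed to be a trace, and the $x_i$ are not assumed to be selfadjoint. Moments are written without adjoints in \cite{KS}, which makes no difference for selfadjoint variables. For general variables we include adjoints throughout, as is done in \cite{Cur1}; without them the statement would be false (Remark \ref{rem:adjoints}).

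Section \ref{sec:prelim} contains the definitions and one standard lemma. The implication (b)$\Rightarrow$(a) is purely algebraic and is proved in Section \ref{sec:easy}. In Section \ref{sec:tail} we construct $E$ and prove a law of large numbers. Section \ref{sec:hard} gives the identity described above, deduces (a)$\Rightarrow$(b), and ends with the example concerning adjoints. Beyond textbook facts on von Neumann algebras, no result is quoted in the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Probability spaces and joint distributions}

\begin{definition}
1) A \emph{$W^*$-probability space} is a pair $(\cA,\ff)$, where $\ff$ is a faithful normal state on the von Neumann algebra $\cA$.

2) A \emph{word} $w(x)$ in a sequence $x=(x_i)_{i\in\NN}$ is a finite, possibly empty, product of the $x_i$ and $x_i^*$. The \emph{joint $*$-distribution} of $x$ is the family of all numbers $\ff(w(x))$.

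3) The sequence is \emph{exchangeable} if these numbers are unchanged by finite permutations of the indices.
\end{definition}

A word involves only finitely many indices, so exchangeability gives invariance under every injective relabelling $\NN\to\NN$.

We use the following facts, for which see \cite{Tak}. The GNS representation of a faithful normal state is a normal isomorphism onto a von Neumann algebra, and the GNS vector is cyclic for the commutant. The tensor product of two faithful normal states is faithful and normal. Closed balls are weak$^*$ compact. Multiplication is separately weak$^*$ continuous, and jointly strongly continuous on bounded sets. The next lemma is equally standard.

\begin{lemma}\label{lem:extension}
Let $(\cA,\ff)$ and $(\cN,\psi)$ be $W^*$-probability spaces. Suppose that $(x_i)_{i\in\NN}$ generates $\cA$ and has the same joint $*$-distribution as a sequence $(y_i)_{i\in\NN}$ in $\cN$. Then there is a normal unital $*$-homomorphism $\pi:\cA\to\cN$ with $\pi(x_i)=y_i$ for all $i$ and $\psi\circ\pi=\ff$.
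\end{lemma}

\begin{proof}
We may assume that the $y_i$ generate $\cN$, and that both algebras act on their GNS spaces, with cyclic vectors $\Omega_\ff$ and $\Omega_\psi$. The families $(w(x)\Omega_\ff)_w$ and $(w(y)\Omega_\psi)_w$ are total and have the same inner products. Hence $w(x)\Omega_\ff\mapsto w(y)\Omega_\psi$ extends to a unitary $U$. It satisfies $U\Omega_\ff=\Omega_\psi$ and $Ux_iU^*=y_i$, so we can take $\pi(a)=UaU^*$.
\end{proof}

\subsection{Quantum permutations}

\begin{definition}
A matrix $u=(u_{ij})_{i,j=1}^k$ over a unital $C^*$-algebra $\cC$ is a \emph{magic unitary} if each row and each column consists of mutually orthogonal projections with sum $1$. Wang's \emph{quantum permutation group} $A_s(k)$ is the universal $C^*$-algebra generated by the entries of such a matrix \cite{Wang}.
\end{definition}

Given $u$ and a sequence $(x_i)_{i\in\NN}$ in a unital $*$-algebra $\cA$, define elements of the algebraic tensor product $\cC\otimes\cA$ by
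\[
\tilde x_i=\sum_{j=1}^k u_{ij}\otimes x_j\quad(i\leq k),\qquad\qquad \tilde x_i=1\otimes x_i\quad(i>k).
\]

\begin{definition}
Let $\ff$ be a unital linear functional on $\cA$. The joint $*$-distribution of $(x_i)_{i\in\NN}$ is \emph{invariant under quantum permutations}, and the sequence is called \emph{quantum exchangeable}, if
\begin{equation}\label{eq:invariance}
(\id\otimes\ff)\bigl(w(\tilde x)\bigr)=\ff\bigl(w(x)\bigr)\,1
\end{equation}
for every $k$, every $k\times k$ magic unitary, and every word $w$ in the first $k$ variables.
\end{definition}

By universality, it is equivalent to require \eqref{eq:invariance} only for the generating matrix of each $A_s(k)$. The direct sum of $u$ and an identity matrix is again a magic unitary, so \eqref{eq:invariance} then holds for \emph{all} words $w$. Taking for $u$ a permutation matrix shows that quantum exchangeable sequences are exchangeable.

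\subsection{Operator-valued freeness}

Let $\cB$ be a unital $*$-subalgebra of $\cA$. A \emph{conditional expectation} $E:\cA\to\cB$ is a $\cB$-bimodule map with $E[1]=1$. It is \emph{$\ff$-preserving} if $\ff\circ E=\ff$. We write $\cB\XX$ for the algebra of noncommutative polynomials in $X$ and $X^*$ with coefficients in $\cB$, the coefficients not commuting with the variables. Substituting $a$ and $a^*$ into such a polynomial $p$ gives $p(a)$. A tuple $(i(1),\dots,i(n))$ is \emph{alternating} if $i(t)\neq i(t+1)$ for all $t<n$.

\begin{definition}[see \cite{Voi}]
1) The $x_i$ are \emph{identically distributed} with respect to $E$ if $E[p(x_i)]=E[p(x_1)]$ for all $i\in\NN$ and $p\in\cB\XX$.

2) They are \emph{free} with respect to $E$ if
\[
E[p_1(x_{i(1)})\cdots p_n(x_{i(n)})]=0
\]
whenever $(i(1),\dots,i(n))$ is alternating and $p_1,\dots,p_n\in\cB\XX$ satisfy $E[p_t(x_{i(t)})]=0$ for all $t$.
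\end{definition}

Both halves of the proof use the following formula, in which $\cB$ is identified with $1\otimes\cB$:
\begin{equation}\label{eq:poly}
p(\tilde x_i)=\sum_{j=1}^k u_{ij}\otimes p(x_j)\qquad(i\leq k,\ p\in\cB\XX).
\end{equation}
It holds because the $i$-th row of $u$ is a partition of unity, so that $(a_1,\dots,a_k)\mapsto\sum_j u_{ij}\otimes a_j$ is a $*$-homomorphism $\cA^k\to\cC\otimes\cA$ sending $(b,\dots,b)$ to $1\otimes b$.

\section{Freeness over a subalgebra yields\\ quantum exchangeability}\label{sec:easy}

The implication (b)$\Rightarrow$(a) is the following statement, applied to $\cAt\subset\cA_\infty$. The statement is from \cite{KS}. In place of cumulants we use the usual reduction of mixed moments of free variables to alternating centered products.

\begin{proposition}\label{prop:easy}
Let $\cB\subset\cA$ be unital $*$-algebras, $\ff$ a unital linear functional on $\cA$, and $E:\cA\to\cB$ a $\ff$-preserving conditional expectation. If the $x_i\in\cA$ are identically distributed and free with respect to $E$, then $(x_i)_{i\in\NN}$ is quantum exchangeable.
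\end{proposition}

\begin{proof}
Fix a $k\times k$ magic unitary $u$. We show by induction on $n$ that
\begin{equation}\label{eq:easy}
(\id\otimes E)\bigl[p_1(\tilde x_{i(1)})\cdots p_n(\tilde x_{i(n)})\bigr]
=1\otimes E\bigl[p_1(x_{i(1)})\cdots p_n(x_{i(n)})\bigr]
\end{equation}
for all $i(1),\dots,i(n)\leq k$ and $p_1,\dots,p_n\in\cB\XX$. Applying $\id\otimes\ff$ then gives \eqref{eq:invariance}.

For $n=1$, use \eqref{eq:poly}, the identical distribution, and $\sum_j u_{ij}=1$. Let $n\geq2$. If two neighboring indices agree, or if some $p_t$ is a constant in $\cB$, then two neighboring factors can be merged and the induction hypothesis applies. Since both sides are linear in each $p_t$, we may subtract from $p_t$ the constant $E[p_t(x_1)]$. We may thus assume that the indices alternate and that $E[p_t(x_j)]=0$ for all $t$ and $j$.

The right side of \eqref{eq:easy} is now zero by freeness. By \eqref{eq:poly}, the left side is
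\[
\sum_{j(1),\dots,j(n)=1}^k u_{i(1)j(1)}\cdots u_{i(n)j(n)}\otimes E\bigl[p_1(x_{j(1)})\cdots p_n(x_{j(n)})\bigr].
\]
If $(j(1),\dots,j(n))$ alternates, the second leg vanishes by freeness. If $j(t)=j(t+1)$ for some $t$, the first leg vanishes, because $u_{i(t)j(t)}$ and $u_{i(t+1)j(t+1)}$ are different entries of one column.
\end{proof}

\section{The shift and the conditional expectation\\ onto the tail algebra}\label{sec:tail}

From now on $(\cA,\ff)$ is a $W^*$-probability space. Theorem \ref{thm:main} involves only $\cA_\infty$, so we assume that $\cA=\cA_\infty$.

\begin{notation}
Let $\cA_{>n}$ be the unital von Neumann algebra generated by the $x_i$ with $i>n$. The \emph{tail algebra} is $\cAt=\bigcap_{n}\cA_{>n}$.
\end{notation}

If the sequence is exchangeable, Lemma \ref{lem:extension} provides the \emph{shift}, a normal unital $*$-endomorphism $\alpha$ of $\cA$ with $\alpha(x_i)=x_{i+1}$ and $\ff\circ\alpha=\ff$. By normality, $\alpha^n(\cA)\subset\cA_{>n}$. The facts below, and the idea of obtaining $E$ as a limit of shifts, go back to \cite{Kos,KS}. We include a complete proof.

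\begin{proposition}\label{prop:tail}
Let $(x_i)_{i\in\NN}$ be an exchangeable sequence generating $\cA$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item We have $\alpha(b)=b$ for all $b\in\cAt$.
\item For every $a\in\cA$ the weak$^*$ limit $E[a]=\lim_n\alpha^n(a)$ exists. The map $E$ is the unique $\ff$-preserving conditional expectation onto $\cAt$, and $E\circ\alpha=E$.
\item If $E[a]=0$ and $d\in\NN$, then $s_m=\frac1m\sum_{l=0}^{m-1}\alpha^{ld}(a)$ tends strongly to $0$ as $m\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $w$ be a word in $x_1,\dots,x_n$. By exchangeability, $\ff(w\alpha(b))=\ff(wb)$ for every word $b$ in $x_{n+1},x_{n+2},\dots$, and hence by normality for all $b\in\cA_{>n}$. For $b\in\cAt$ the equality therefore holds for all words $w$, and so for all $w\in\cA$. Take $w=(\alpha(b)-b)^*$ and use faithfulness.

(ii) The bounded sequence $(\alpha^n(a))_n$ has a weak$^*$ cluster point. Any such point $e$ lies in every $\cA_{>n}$, hence in $\cAt$. For $b\in\cAt$, part (i) gives $\ff(b\alpha^n(a))=\ff(\alpha^n(ba))=\ff(ba)$, so
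\begin{equation}\label{eq:characterization}
\ff(be)=\ff(ba)\qquad\text{for all }b\in\cAt.
\end{equation}
By faithfulness, at most one $e\in\cAt$ satisfies \eqref{eq:characterization}. Thus the sequence converges. Each $\alpha^n$ is a positive, unital, $\ff$-preserving $\cAt$-bimodule map, so the same is true of $E$. Clearly $E\circ\alpha=E$. Uniqueness holds because the value at $a$ of any $\ff$-preserving conditional expectation onto $\cAt$ satisfies \eqref{eq:characterization}.

(iii) By (ii), the numbers $c_l=\ff(a^*\alpha^{ld}(a))$ tend to $\ff(a^*E[a])=0$. Since $\ff\circ\alpha=\ff$,
\[
\ff(s_m^*s_m)\leq\frac1{m^2}\sum_{l,l'=0}^{m-1}\bigl|c_{|l-l'|}\bigr|\leq\frac2m\sum_{l=0}^{m-1}|c_l|\longrightarrow0.
\]
So $s_m\Omega_\ff\to0$ in the GNS space. As $\|s_m\|\leq\|a\|$ and $\Omega_\ff$ is cyclic for the commutant, $s_m\to0$ strongly.
\end{proof}

\section{Quantum exchangeable sequences are free\\ over their tail algebra}\label{sec:hard}

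In Section \ref{sec:easy}, the product of the expressions \eqref{eq:poly} had expectation zero because the second legs were free. We now arrange for the first legs to be free.

\begin{proposition}\label{prop:identity}
Let $(x_i)_{i\in\NN}$ be a quantum exchangeable sequence generating $\cA$, and let $d\geq1$ and $m\geq2$. Let $(i(1),\dots,i(n))$ be an alternating tuple in $\{1,\dots,d\}$, let $p_1,\dots,p_n\in\cAt\XX$, and put
\[
a_t=p_t(x_{i(t)}),\qquad \bar a_t=\frac1m\sum_{l=0}^{m-1}p_t(x_{i(t)+ld}).
\]
Then
\begin{equation}\label{eq:identity}
\ff\bigl((a_1-\bar a_1)\cdots(a_n-\bar a_n)\bigr)=0.
\end{equation}
\end{proposition}

\begin{proof}
Let $\Gamma$ be the free product of $d$ cyclic groups of order $m$, with generators $g_1,\dots,g_d$. Let $L(\Gamma)$ be its group von Neumann algebra and $\tau$ the canonical faithful normal trace, which vanishes on $\Gamma\setminus\{1\}$. With $\omega$ a primitive $m$-th root of unity, the spectral projections of $g_r$ are
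\[
e_{r,l}=\frac1m\sum_{s=0}^{m-1}\omega^{-ls}g_r^s\qquad(l\in\ZZ_m).
\]
Each $e_{r,l}-\frac1m$ is a linear combination of $g_r,\dots,g_r^{m-1}$. A nonempty reduced word in $\Gamma$ is not the identity, so for all $l(1),\dots,l(n)$,
\begin{equation}\label{eq:free}
\tau\Bigl(\bigl(e_{i(1),l(1)}-\tfrac1m\bigr)\cdots\bigl(e_{i(n),l(n)}-\tfrac1m\bigr)\Bigr)=0.
\end{equation}

For fixed $r$ the $e_{r,l}$ form a partition of unity. Hence
\[
u_{r+ld,\;r'+l'd}=\delta_{rr'}\,e_{r,l'-l}\qquad(1\leq r,r'\leq d,\quad 0\leq l,l'<m)
\]
defines a magic unitary of size $md$. Applying $\tau$ to \eqref{eq:invariance} shows that $(\tilde x_i)_{i\in\NN}$ has, under $\tau\otimes\ff$, the same joint $*$-distribution as $(x_i)_{i\in\NN}$. Lemma \ref{lem:extension} gives a normal $*$-homomorphism
\[
\beta:\cA\to L(\Gamma)\mathbin{\overline{\otimes}}\cA,\qquad \beta(x_i)=\tilde x_i,\qquad(\tau\otimes\ff)\circ\beta=\ff.
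\]
Since $\beta(x_i)=1\otimes x_i$ for $i>md$, we have $\beta(b)=1\otimes b$ on $\cA_{>md}$, and in particular on $\cAt$. So \eqref{eq:poly} yields, for $0\leq l<m$,
\[
\beta\bigl(p_t(x_{i(t)+ld})\bigr)=\sum_{l'=0}^{m-1}e_{i(t),l'-l}\otimes p_t(x_{i(t)+l'd}).
\]
The case $l=0$ gives $\beta(a_t)$. Averaging over $l$ gives $\beta(\bar a_t)$, and replaces each first leg by $\frac1m$. Therefore
\[
\beta(a_t-\bar a_t)=\sum_{l=0}^{m-1}\bigl(e_{i(t),l}-\tfrac1m\bigr)\otimes p_t(x_{i(t)+ld}).
\]
Multiply these equations for $t=1,\dots,n$ and apply $\tau\otimes\ff$. The left side becomes the left side of \eqref{eq:identity}, and every term on the right vanishes by \eqref{eq:free}.
\end{proof}

\begin{proof}[Proof of \textnormal{(a)}$\Rightarrow$\textnormal{(b)} in Theorem \ref{thm:main}]
The sequence is exchangeable, so Proposition \ref{prop:tail} provides $E$. By part (i) of that proposition, $\alpha(p(x_i))=p(x_{i+1})$ for $p\in\cAt\XX$. As $E\circ\alpha=E$, the $x_i$ are identically distributed with respect to $E$.

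Let $(i(1),\dots,i(n))$ be alternating, and let $a_t=p_t(x_{i(t)})$ satisfy $E[a_t]=0$ for all $t$. Put $d=\max_t i(t)$ and let $m\to\infty$ in \eqref{eq:identity}. The means $\bar a_t=\frac1m\sum_{l=0}^{m-1}\alpha^{ld}(a_t)$ are bounded and tend strongly to $0$ by Proposition \ref{prop:tail}(iii). Hence
\[
\ff(a_1\cdots a_n)=0.
\]
For $b\in\cAt$ the same argument applies with $bp_1$ in place of $p_1$, since $E[ba_1]=0$. Thus
\[
\ff\bigl(b\,E[a_1\cdots a_n]\bigr)=\ff(ba_1\cdots a_n)=0.
\]
Taking $b=E[a_1\cdots a_n]^*$ and using faithfulness, we get $E[a_1\cdots a_n]=0$. The $x_i$ are therefore free with respect to $E$.
\end{proof}

\begin{remark}\label{rem:adjoints}
For variables which are not selfadjoint, the adjoints in (a) cannot be omitted. Let $\cA$ be $L^\infty$ of the unit circle with normalized Lebesgue measure, let $z$ be the coordinate function, and put $x_1=z^2$ and $x_i=z$ for $i\geq2$. Every nonempty product of the $x_i$ is a positive power of $z$ and has expectation zero. So \eqref{eq:invariance} holds for all words without adjoints. But $\cAt=\cA$, so $E$ is the identity and $E[x_1]\neq E[x_2]$. The other implication is not affected: the proof of Proposition \ref{prop:easy} remains valid if $X^*$ is left out of all words and polynomials.
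\end{remark}

\end{document}
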